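# Lower bounds for skeptical inferences in multi-label problems with conditional sets of probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of exact skeptical prediction of $m$ binary labels under the Hamming loss, when the set of probabilities is built from conditional models. We first let the last labels, given each outcome of the first ones, follow an arbitrary credal set, and we count the lower expectations requested from these sets, each returned with a minimiser. The optimal worst-case count grows exponentially in $m$. Its base is $2$ for interval dominance, $(1+\sqrt{17})/2\approx2.56$ for maximality and, for models with polynomially many bits of precision, $4$ for E-admissibility. These bounds need no complexity assumption. We then consider explicitly given imprecise probability trees. There the same bases bound the running time from below, provided that satisfiability of Boolean formulas of small linear depth cannot be decided exponentially faster than by exhaustive search. Under this hypothesis, and at polynomial precision, the optimal base on trees is $4$ for E-admissibility and lies between $2.56$ and $3$ for maximality.

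*Keywords:* multi-label, cautious predictions, imprecise probability trees, maximality, E-admissibility, lower bounds

## 1. Introduction

A multi-label classifier assigns to an instance a subset of $m$ labels, such as the topics of a text or the objects in an image. Probabilities over the $2^m$ subsets are hard to estimate, so it can be wise to return several plausible answers. One may do this by abstaining on some labels [11], or by keeping the predictions that a set of probabilities does not rule out [2, 7].

Carranza Alarcón and Destercke [4] take the second route for the Hamming loss. They find the maximal predictions with $3^m-1$ lower expectations, a count they describe as almost linear in the size of the output space. In their experiments, each lower expectation is obtained by backward recursion through an imprecise probability tree. They also note that E-admissibility is usually harder to compute than maximality. General algorithms for these criteria are compared in [10, 13], and an output-sensitive algorithm is known for the 0/1 loss on imprecise hidden Markov models [5]. We know of no earlier lower bound that separates the criteria on conditional models.

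The goal of this paper is to determine how far the cost can be reduced once the recursion is taken into account. Throughout,
$$\rho=\frac{1+\sqrt{17}}2=2.5615\ldots,\qquad\text{so that }\rho(\rho-1)=4.$$
Our contributions are as follows:

1. When the conditional models below some depth are arbitrary credal sets, accessed through lower expectations and minimisers, $\rho^m$ queries suffice for maximality. No smaller base does.
2. In the same setting, with polynomially many bits of precision, the optimal base for E-admissibility is $4$.
3. On explicit trees, both lower bounds hold for the running time, under a hypothesis on formula satisfiability (Hypothesis 1). In terms of the tree size $N=2^m$, maximality then needs time $N^{1.357}$ and E-admissibility needs $N^{2-o(1)}$.
4. On explicit trees, $O(3^m)$ arithmetic operations in total suffice for maximality. Under Hypothesis 1, it is therefore strictly cheaper than E-admissibility.

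Section 2 recalls the setting. Section 3 states the bounds, and Section 4 builds the hard instances. Appendix A treats the other criteria considered in [4], and Appendix B contains all proofs.

## 2. Preliminaries

### 2.1. Multi-label problem

Let $\mathcal Y=\{0,1\}^m$, and let $Y$ be the random label vector. We write $X_i=2Y_i-1$ and $\mu(P)=\mathbb E_P[X]\in[-1,1]^m$. The Hamming loss $\ell_H(y,Y)$ counts the indices with $y_i\ne Y_i$. It satisfies
$$\ell_H(y,Y)-\ell_H(y',Y)=\langle y'-y,X\rangle. \tag{1}$$

A *pattern* is a vector $s\in\{-1,0,1\}^m$, and its *support* is the set of indices of its nonzero coordinates. A *restriction* of $s$ is obtained by setting some coordinates, possibly none, to zero.

### 2.2. Skeptic inferences with conditional distribution sets

**Decision rules.** A credal set $\mathcal P$ is a nonempty closed convex set of distributions on $\mathcal Y$. We put
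$$L_{\mathcal P}(w)=\min_{P\in\mathcal P}\langle w,\mu(P)\rangle,\qquad w\in\mathbb R^m,$$
and drop the subscript when it is clear. We call $w_i$ the *weight* of label $i$. The function $L$ is concave, positively homogeneous and $1$-Lipschitz for $\|\cdot\|_1$. A pattern $s$ is *positive* if $L(s)>0$.

**Definition 1.** A prediction $y$ is *E-admissible* if it is among the minimisers of the expected loss for some $P\in\mathcal P$.

**Definition 2.** A prediction $y$ is *maximal* if no $y'$ has a strictly smaller expected loss under every $P\in\mathcal P$.

We denote the two prediction sets by $\hat{\mathbb Y}^E$ and $\hat{\mathbb Y}^M$. The *outer approximation* of [7] fixes label $i$ when one of its values has lower probability above $1/2$, and leaves it free otherwise. It contains $\hat{\mathbb Y}^M$, and is *exact* when it equals $\hat{\mathbb Y}^M$.

**Trees.** An imprecise probability tree [6] gives, for each binary prefix $v$ of length less than $m$, an interval $[\underline p_v,\overline p_v]$ for the probability that the next label is $1$. Its credal set is obtained by choosing one value in each interval. The choices at different nodes do not constrain each other. Hence the function $L_v$ of the subtree at a node $v$ of depth $i-1$ satisfies
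$$L_v(w_i,w')=\min_{p\in\{\underline p_v,\overline p_v\}}\Big[p\big(w_i+L_{v1}(w')\big)+(1-p)\big(-w_i+L_{v0}(w')\big)\Big], \tag{2}$$
with $L_v=0$ at depth $m$. A tree is *elementary* if each interval is $\{0\}$, $\{1\}$, $\{1/2\}$ (a *fair* node) or $[0,1]$ (a *vacuous* node).

**Example 1.** Take the interval $[1/4,3/4]$ at the root, $\{0\}$ after $Y_1=0$, and $\{3/4\}$ after $Y_1=1$. Both marginal intervals contain $1/2$, so the outer approximation is $\mathcal Y$. The only positive pattern is $(1,-1)$, with $L(1,-1)=1/8$. By (1), $\hat{\mathbb Y}^M=\{00,10,11\}$.

**Two-stage models.** We now cut the recursion at a depth $d<m$ and allow any credal sets below it. A *two-stage model* has a *head*, which is a tree on the first $d$ labels. At each leaf of the head it has a *tail*, which is a credal set on the other $m-d$ labels. Its credal set is obtained by also choosing one distribution in each tail. Recursion (2) still holds, starting from the functions $L$ of the tails.

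An algorithm is given the head and learns about the tails by *queries*. A query names one tail and any real function on $\{0,1\}^{m-d}$. The answer is the lower expectation of this function and a distribution that attains it. The algorithm must be correct whichever minimiser is returned. One value $L(w)$, with a minimiser, thus costs $2^d$ queries.

A model has *precision* $\beta$ if two conditions hold:

- The endpoints in the head are multiples of $2^{-\beta}$.
- Each tail is the convex hull of finitely many generators whose marginals are multiples of $2^{-\beta}$, and queries return generators.

For a tree, we only require that all endpoints be multiples of $2^{-\beta}$.

## 3. Cost of skeptic inference for the Hamming loss

For $y\in\mathcal Y$, let
$$\mathcal C_y=\{w\in\mathbb R^m:\ w_i\ge0\text{ if }y_i=0,\ \ w_i\le0\text{ if }y_i=1\}.$$
The next lemma is a reminder. Its first part restates [4, Proposition 1], and its second part is the usual minimax description of E-admissibility [14, §3.9].

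**Lemma 1.** *A prediction $y$ is not maximal if and only if $L(s)>0$ for some pattern $s\in\mathcal C_y$. It is not E-admissible if and only if $L(w)>0$ for some real vector $w\in\mathcal C_y$.*

### 3.1. General conditional models

Algorithm 1 keeps a set $S$ of positive patterns and a set $W$ of mean vectors. A pattern $s$ is *open* if $\langle s,x\rangle>0$ for all $x\in W$ and no restriction of $s$ is in $S$.

> **Algorithm 1:** Maximal predictions of a two-stage model
>
> 1. Set $S=W=\emptyset$.
> 2. While there is an open pattern:
>    - Choose an open pattern $s$ with as few nonzero coordinates as possible. Let $z$ be its last $m-d$ coordinates.
>    - If $z$ has not occurred before, query every tail with the function $\sum_i z_iX_{d+i}$ and store the answers.
>    - Use (2) and the stored answers to compute $L(s)$ and a minimiser $P$.
>    - If $L(s)>0$, add $s$ to $S$. Otherwise add $\mu(P)$ to $W$.
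> 3. Return $\{y:\mathcal C_y\cap S=\emptyset\}$.

Its analysis combines the midpoint argument behind Doignon's theorem [8] with a count of the distinct suffixes $z$.

**Proposition 1.** *On every two-stage model, Algorithm 1 returns $\hat{\mathbb Y}^M$ after at most $\rho^m$ queries.*

For E-admissibility, we test each prediction separately by the ellipsoid method.

**Proposition 2.** *On a two-stage model of known precision $\beta$, the set $\hat{\mathbb Y}^E$ can be found with $4^m(m\beta)^{O(1)}$ queries. On an explicit tree of precision $\beta$, it can be found in time $4^m(m\beta)^{O(1)}$.*

Our first main result is that neither base can be lowered.

**Proposition 3.** *Consider randomised algorithms that succeed with probability at least $2/3$ on every two-stage model with an elementary head and precision $O(\log m)$.*

1. *If $\gamma<\rho$, no such algorithm finds $\hat{\mathbb Y}^M$, or even decides whether the outer approximation is exact, with $O(\gamma^m)$ queries.*
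2. *If $\gamma<4$, no such algorithm finds $\hat{\mathbb Y}^E$ with $O(\gamma^m)$ queries.*

### 3.2. Explicit trees

The tails used in Proposition 3 are general polytopes. When the whole model is an explicit tree, an algorithm can read all of it, so we measure running time on a random-access machine.

One backward pass for each test of [4] takes on the order of $6^m$ operations. These passes can share most of their work.

**Proposition 4.** *On an explicit tree, $\hat{\mathbb Y}^M$ can be found with $O(3^m)$ arithmetic and Boolean operations.*

Our lower bounds on time are conditional. By a Boolean formula we mean a binary tree of AND and OR gates with literals at its leaves.

**Hypothesis 1.** *There are no $\delta,\eta>0$ such that satisfiability of Boolean formulas with $n$ variables and depth at most $\delta n$ can be decided in time $O(2^{(1-\eta)n})$.*

This is implied by the hypothesis on circuits of polylogarithmic depth introduced in [1]. The exponential time hypothesis and its strong form, which concern CNF formulas of bounded width, have recently been reported false [12], and we use neither. To our knowledge, those algorithms do not extend to the formulas above, whose size may be exponential in $n$.

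**Proposition 5.** *Assume Hypothesis 1, and consider explicit elementary trees.*

1. *If $\gamma<\rho$, no algorithm finds $\hat{\mathbb Y}^M$, or even decides whether the outer approximation is exact, in time $O(\gamma^m)$.*
2. *If $\gamma<4$, no algorithm finds $\hat{\mathbb Y}^E$ in time $O(\gamma^m)$.*

The reductions are deterministic, so the randomised form of the hypothesis gives the same bounds for randomised algorithms.

| Criterion | Queries on two-stage models | Time on explicit trees, under Hypothesis 1 |
|---|---|---|
| Interval dominance (Appendix A) | $2$ | $2$ |
| Maximality | $\rho$ | between $\rho$ and $3$ |
| E-admissibility | $4$ | $4$ |

Table 1: Optimal base of the worst-case cost, at precision polynomial in $m$.

**Remark 1.** On a tree of polynomial precision, a single prediction can be tested in time $2^m m^{O(1)}$ under either maximality or E-admissibility. This follows from the proofs of Propositions 2 and 4, using only the patterns in $\mathcal C_y$ in the latter. The criteria differ in how much work can be shared between predictions. For E-admissibility, under Hypothesis 1, no exponential factor can be saved by sharing.

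## 4. Construction of hard credal sets

The construction uses one group of labels, the *key* labels, in two ways. In one part of the tree, their weights select a point $a$. In another part, their outcomes select a conditional model $b$. Skeptical inference then has to examine every pair $(a,b)$, and there are many more than $2^m$ pairs.

### 4.1. Computing with a tree

**Definition 3.** Suppose that some labels are declared *auxiliary*. Write $c$ for their weights and $w$ for the other weights. A credal set *realises* a function $F$ if
$$L(c,w)\le L(0,w)=F(w)\qquad\text{for all }c,w.$$

The cone $\mathcal C_y$ always allows $c=0$. We may therefore apply Lemma 1 to $F$ and ignore the auxiliary labels.

An *expression* is a binary tree of gates $\min$ and $+$ whose leaves are functions $L_{\mathcal Q}(w)$, for credal sets $\mathcal Q$ on a common list of labels. The leaves $0$ and $\pm w_i$ are called *elementary*. They come from making all labels independent and fair, except that label $i$ is constant in the case $\pm w_i$. Integer linear forms, and functions $-|f|=\min(f,-f)$ of such forms, are expressions with elementary leaves.

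**Lemma 2.** *Let $E$ be an expression of depth at most $D$. Then $2^{-D}E$ is realised by a two-stage model whose head is an elementary tree on $2D+1$ auxiliary labels. Each tail is the credal set of a leaf of $E$ or the uniform distribution. The head and the placement of the tails depend only on $D$ and on the gates of $E$.*

### 4.2. Selecting pairs

**Definition 4.** A *code* consists of integers $k,j\ge1$, a finite set $T\subset\mathbb Z^j$, and integer linear forms $\lambda_a(\tau,z)$ on $\mathbb R\times\mathbb R^j$, one for each $a\in T$, such that
$$\lambda_a(1,a)=0,\qquad \lambda_a(1,a')\ge1\quad\text{for }a'\in T\setminus\{a\}.$$

Fix a code and a number $r$ of blocks. Constants hidden by $O(\cdot)$ may depend on the code. We use the following labels, in this order:

- $kr$ key labels, with weights $u=(u^1,\dots,u^r)$;
- some number $n_0\ge0$ of auxiliary labels;
- one *scale* label, with weight $\tau$;
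- $jr$ *value* labels, with weights $z=(z^1,\dots,z^r)$.

For each $b\in\{0,1\}^{kr}$, let $\mathcal Q_b$ be a credal set on the last three groups that realises a function $F_b(\tau,z)$. Let $\mathcal Q$ draw the key labels uniformly and follow $\mathcal Q_b$ after outcome $b$. The variables $X_i$ of the key labels have mean zero, so $\mathcal Q$ realises
$$G(\tau,z)=2^{-kr}\sum_bF_b(\tau,z), \tag{3}$$
which does not depend on $u$. Like each $F_b$, the function $G$ is positively homogeneous and $1$-Lipschitz for $\|\cdot\|_1$.

A *selector* is an expression $\Phi(u,\tau,z)$ of depth $O(\log r)$ with elementary leaves. Applying Lemma 2 to $\Phi+L_{\mathcal Q}$ gives a credal set $\mathcal P_\Phi$. It realises a positive multiple of $\Phi+G$, and its number of labels is
$$m=(k+j)r+n_0+O(\log r). \tag{4}$$

The selectors in the next two lemmas are explicit and do not depend on the sets $\mathcal Q_b$.

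**Lemma 3.** *Let $2<\gamma<\rho$. There are a code with $2^{k-1}|T|>\gamma^{k+j}$ and, for each $r$, a selector $\Phi$ with the following properties. The outer approximation for $\mathcal P_\Phi$ is $\mathcal Y$. Some prediction is not maximal if and only if $G(1,a)>0$ for some $a\in T^r$.*

**Lemma 4.** *Let $2<\gamma<4$. There are a code with $2^{k-1}|T|>\gamma^{k+j}$ and, for each $r$, a selector $\Phi$ and explicit distinct predictions $y(a)$, $a\in T^r$, with the following property. The prediction $y(a)$ is not E-admissible for $\mathcal P_\Phi$ if and only if $G(1,a)>0$.*

**Example 2.** For maximality, the key fixes the signs of the value weights and leaves their support free. Take $k=2$, $j=3$, and assign to the four keys the sign vectors
$$(+,+,+),\quad(+,-,-),\quad(-,+,-),\quad(-,-,+).$$
Each of the $12$ patterns with two nonzero coordinates is a restriction of one of them. A block of five labels thus produces $2^k|T|=48$ pairs, which already exceeds $2^5$.

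**Remark 2.** For E-admissibility the weights are real, so two value labels can encode a whole block of keys. Almost all labels are then key labels, each used twice, which explains the base $4$.

**Remark 3.** Three ingredients have close precedents. Hiding one lattice point from an oracle is standard in integer convex optimisation [3]. Splitting the variables of a formula into two groups follows [15, 1]. Packing a block of bits into a few integer coordinates is in the spirit of [16].

## 5. Conclusion and discussion

On two-stage models, interval dominance, maximality and E-admissibility have three different query exponents, and the criteria with smaller prediction sets cost more. Under Hypothesis 1, the same strict ordering holds for running time on the trees used in [4]. In particular, neither maximality nor E-admissibility then admits an exact algorithm running in time $|\mathcal Y|^{1+o(1)}$.

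One gap remains. Proposition 1 bounds the queries of Algorithm 1, but not the time spent finding open patterns. We therefore leave open whether maximality on explicit trees can be computed in time $\rho^{m+o(m)}$. Our bounds also concern exact inference in the worst case. The hard trees contain vacuous nodes and have margins that can be exponentially small in $m$, so approximate inference and random trees may be easier.

## References

[1] A. Abboud, T. D. Hansen, V. Vassilevska Williams and R. Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. In *STOC*, 2016. arXiv:1511.06022.

[2] A. Antonucci and G. Corani. The multilabel naive credal classifier. *Int. J. of Approximate Reasoning*, 83:320–336, 2017.

[3] A. Basu. Complexity of optimizing over the integers. arXiv:2110.06172, 2021.

[4] Y. C. Carranza Alarcón and S. Destercke. Skeptical binary inferences in multi-label problems with sets of probabilities. arXiv:2205.00662, 2022.

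[5] J. De Bock and G. de Cooman. An efficient algorithm for estimating state sequences in imprecise hidden Markov models. *J. of Artificial Intelligence Research*, 50, 2014.

[6] G. de Cooman and F. Hermans. Imprecise probability trees: bridging two theories of imprecise probability. *Artificial Intelligence*, 172, 2008.

[7] S. Destercke. Multilabel prediction with probability sets: the Hamming loss case. In *IPMU*, pages 496–505, 2014.

[8] J.-P. Doignon. Convexity in cristallographical lattices. *J. of Geometry*, 3:71–85, 1973.

[9] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] N. Nakharutai, M. C. M. Troffaes and C. C. S. Caiado. Improving and benchmarking of algorithms for decision making with lower previsions. arXiv:1906.12215, 2019.

[11] V.-L. Nguyen and E. Hüllermeier. Reliable multilabel classification: prediction with partial abstention. In *AAAI*, 2020.

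[12] OpenAI. The exponential time hypothesis is false. Manuscript, 2026. See also *A refutation of #ETH via ring CSPs, and its algorithmic consequences*, arXiv:2612.34699.

[13] M. C. M. Troffaes. Decision making under uncertainty using imprecise probabilities. *Int. J. of Approximate Reasoning*, 45:17–29, 2007.

[14] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.

[15] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.

[16] R. Williams. On the difference between closest, furthest, and orthogonal pairs. In *SODA*, 2018. arXiv:1709.05282.

## Appendix A. On other decision criteria

Interval dominance discards $y$ when its lower expected loss exceeds the upper expected loss of another prediction. The $\Gamma$-minimax and $\Gamma$-minimin rules return all minimisers of the upper and of the lower expected loss, respectively.

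**Proposition 6.** *For each of these three criteria, $2^m$ queries suffice on two-stage models, and $\Omega(2^m)$ are needed in the worst case. On an explicit tree, $O(m2^m)$ arithmetic operations suffice.*

## Appendix B. Result proofs

**Proof of Lemma 1.** The vectors $y'-y$ with $y'\in\mathcal Y$ are exactly the patterns in $\mathcal C_y$. The first claim therefore follows from (1).

The convex hull of these patterns is $B_y=\mathcal C_y\cap[-1,1]^m$. By (1), $y$ is E-admissible if and only if
$$\min_{P\in\mathcal P}\max_{w\in B_y}\langle w,\mu(P)\rangle\le0.$$
By the minimax theorem, the left side equals $\max_{w\in B_y}L(w)$. Positive homogeneity gives the second claim. ∎

**Proof of Proposition 1.** Each iteration closes the chosen pattern, and a closed pattern never reopens, so the algorithm stops. A positive pattern satisfies every inequality given by $W$. At the end, it must therefore have a restriction in $S$. All members of $S$ are positive, and a restriction of a pattern in $\mathcal C_y$ is again in $\mathcal C_y$. By Lemma 1, the output is $\hat{\mathbb Y}^M$.

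We claim that no two chosen patterns have the same support. Suppose that $s$ is chosen, and later some $s'\ne s$ with the same support. Both were open when $s$ was chosen. Their midpoint is a restriction of $s$ with a smaller support. It satisfies the inequalities given by $W$ at that time, since $s$ and $s'$ do. None of its restrictions is in $S$, since they are restrictions of $s$. It was thus open, which contradicts the choice of $s$.

Fix a set $J$ of tail labels. At most $2^d$ chosen patterns have a suffix with support $J$, one for each support in the head. There are also only $2^{|J|}$ suffixes with support $J$. The number of queries is therefore at most
$$2^d\sum_J\min\big(2^d,2^{|J|}\big).$$
Put $x=\rho-1\in[1,2]$. Then $\min(2^d,2^t)\le(2/x)^dx^t$, as one checks separately for $t\le d$ and $t\ge d$. The number of queries is at most
$$(4/x)^d(1+x)^{m-d}=\rho^m.\qquad∎$$

**Proof of Proposition 2.** Let $K=\{\mu(P):P\in\mathcal P\}$. Recursion (2) minimises any linear function over $K$ using only interval endpoints and generators. Hence $K$ is a polytope whose vertex coordinates are multiples of $2^{-\beta m}$.

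A prediction $y$ is optimal for $P$ exactly when $-\mu(P)\in B_y$. It is thus E-admissible exactly when $0\in K+B_y$. Linear optimisation over $K+B_y$ takes one evaluation of $L$, with its minimiser, and one optimisation over a box.

For a polytope with a known bound on the encoding length of its vertices, membership can be decided in polynomial time given a linear optimisation oracle [9, Lemma 6.2.4 and Theorem 6.4.9]. Each of the $2^m$ predictions therefore needs $(m\beta)^{O(1)}$ evaluations. An evaluation costs at most $2^m$ queries or, on a tree, $O(2^m)$ operations on numbers of polynomial length. ∎

**Proof of Proposition 4.** Use (2) to tabulate $L_v(s)$ for each node $v$ of depth $i$ and each $s\in\{-1,0,1\}^{m-i}$. There are $\sum_i2^i3^{m-i}\le3^{m+1}$ entries, and each costs $O(1)$ operations.

Let $A_0(s)$ be true when $s$ is positive. For $i=1,\dots,m$ and $s'\in\{-1,0,1\}^{m-i}$, put
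$$A_i(y_1,\dots,y_i;s')=\bigvee_{t\in\{0,\,1-2y_i\}}A_{i-1}(y_1,\dots,y_{i-1};t,s').$$
These tables have the same total size. The entry $A_m(y)$ is true exactly when $\mathcal C_y$ contains a positive pattern, and Lemma 1 concludes. ∎

**Proof of Lemma 2.** Using $f=\min(f,f)$, we may assume that all leaves have depth exactly $D$. When a label has weight zero, (2) takes an average at a fair node and a minimum at a vacuous node.

Replace each gate, with inputs $f$ and $g$, by a fair node whose two children are vacuous. For a sum gate, attach $(f,f)$ below one child and $(g,g)$ below the other. For a minimum gate, attach $(f,g)$ below one child and $(0,0)$ below the other, where $0$ is the subtree in which all remaining labels are fair. In both cases the result is half the value of the gate.

By induction, this gives a model $\mathcal T$ with $2D$ new labels and $L_{\mathcal T}(0,w)=2^{-D}E(w)$. Let $\mathcal T'$ be obtained by exchanging the values $0$ and $1$ of every new label. Then $L_{\mathcal T'}(c,w)=L_{\mathcal T}(-c,w)$.

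Finally, join $\mathcal T$ and $\mathcal T'$ under a fair root, whose label has weight $c_0$. By concavity,
$$L(c_0,c,w)=\tfrac12\big(L_{\mathcal T}(c,w)+L_{\mathcal T}(-c,w)\big)\le L_{\mathcal T}(0,w),$$
with equality when $c=0$. ∎

**Proof of Lemma 3.** *The code.* The numbers $f_t=\sum_k4^k\binom{t-k}k$ satisfy $f_0=f_1=1$ and $f_t=f_{t-1}+4f_{t-2}$. Since $\rho^2=\rho+4$, induction gives $f_t\ge\rho^{t-1}$. For $t\geq 1$ the sum has at most $t$ nonzero terms. Taking $t$ large and the largest term, we obtain $1\le k\le j=t-k$ with
$$4^{k-1}\binom jk>\gamma^{k+j}.$$

For each $\kappa\in\{0,1\}^k$, choose $\sigma^\kappa\in\{-1,1\}^j$. Let $T$ consist of all restrictions of these vectors that have exactly $k$ nonzero coordinates.

Suppose that the $\sigma^\kappa$ are independent and uniform. Each of the $2^k\binom jk$ patterns with $k$ nonzero coordinates then lies in $T$ with probability $1-(1-2^{-k})^{2^k}>1/2$. We can thus fix a choice with $|T|\ge2^{k-1}\binom jk$, which gives $2^{k-1}|T|>\gamma^{k+j}$.

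Put $\lambda_a(\tau,z)=k\tau-\langle a,z\rangle$. Distinct members of $T$ have inner product at most $k-1$, so this is a code.

*The selector.* Consider one block, with weights $u\in\mathbb R^k$ and $z\in\mathbb R^j$. For each $\kappa$, let
$$\Delta_\kappa=\sum_{i:\kappa_i=0}u_i+\sum_{i:\kappa_i=1}(\tau-u_i).$$
Consider the following integer linear forms, for all $\kappa$ and all coordinates $i$:
$$u_i,\qquad \tau-u_i,\qquad \sigma^\kappa_iz_i+\Delta_\kappa,\qquad 2j\Delta_\kappa\pm\big(\langle\sigma^\kappa,z\rangle-k\tau\big). \tag{5}$$
Let $\Phi$ be $jr+1$ times the minimum of $0$ and all forms (5) of all blocks. With balanced minima and sums, its depth is $O(\log r)$.

Let $(u,\tau,z)$ be a pattern on the key, scale and value labels. If a form (5) is negative, then $\Phi\le-(jr+1)$. Since $G\le\|(\tau,z)\|_1\le jr+1$, we get $\Phi+G\le0$. Otherwise $\Phi=0$ and $\tau\ge0$, and there are two cases.

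- *Case $\tau=0$.* In each block, $u=0$ and every $\Delta_\kappa$ vanishes. The numbers $\sigma_i^\kappa z_i$ are nonnegative with sum zero. Hence $z=0$ and $\Phi+G=0$.
- *Case $\tau=1$.* In each block, $u$ is binary and $\Delta_\kappa$ is its Hamming distance to $\kappa$. The forms with $\kappa\ne u$ are nonnegative for every pattern $z$. Those with $\kappa=u$ are nonnegative exactly when $z$ is a restriction of $\sigma^u$ with $k$ nonzero coordinates.

A pattern with $\Phi+G>0$ therefore has $\tau=1$, $z\in T^r$ and $G(1,z)>0$. Conversely, every $a\in T^r$ has keys $u$ with $\Phi(u,1,a)=0$. Every pattern lies in some $\mathcal C_y$, so Lemma 1 gives the stated equivalence.

Finally, a positive pattern has at least two nonzero coordinates, since $\tau=1$ and $z\neq0$. No value of a single label then has lower probability above $1/2$, and the outer approximation is $\mathcal Y$. ∎

**Proof of Lemma 4.** *The code.* Take $j=2$ and $k$ even. Number the subsets $I\subset\{1,\dots,k\}$ of size $k/2$ by distinct positive integers $t_I$. Put
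$$a_I=(t_I,t_I^2),\qquad T=\{a_I\}_I,\qquad\lambda_{a_I}(\tau,z)=z_2-2t_Iz_1+t_I^2\tau.$$
Then $\lambda_{a_I}(1,a_{I'})=(t_I-t_{I'})^2$, so this is a code. As $|T|\ge2^k/(k+1)$ and $\gamma<4$, we have $2^{k-1}|T|>\gamma^{k+2}$ for large $k$.

*The selector.* Let $M=\max_{I,I'}\|a_I-a_{I'}\|_1$, and define
$$\Phi(u,\tau,z)=\sum_{l=1}^r\min_I\Big(M\sum_{i\notin I}u^l_i-\|z^l-\tau a_I\|_1\Big).$$
This expression has depth $O(\log r)$. For $a=(a_{I_1},\dots,a_{I_r})$, let $y(a)$ equal $1$ on the key labels of block $l$ outside $I_l$, for every $l$, and $0$ on all other labels.

Consider weights in $\mathcal C_{y(a)}$. They satisfy $\tau\ge0$, and $u^l_i\le0$ for $i\notin I_l$. Choosing $I=I_l$ in each minimum gives $\Phi\le-\|z-\tau a\|_1$. Since $G$ is $1$-Lipschitz and positively homogeneous,
$$\Phi(u,\tau,z)+G(\tau,z)\le G(\tau,\tau a)=\tau\,G(1,a).$$
If $G(1,a)\le0$, then $y(a)$ is E-admissible by Lemma 1.

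Now take $\tau=1$, $z=a$, and $u^l$ equal to the indicator vector of $I_l$. With zero auxiliary weights, this point lies in $\mathcal C_{y(a)}$. In block $l$, the term $I=I_l$ is zero. Every other term equals $M|I_l\setminus I|-\|a_{I_l}-a_I\|_1$, which is nonnegative because $I_l\not\subseteq I$. Thus $\Phi+G=G(1,a)$ at this point. If $G(1,a)>0$, then $y(a)$ is not E-admissible. ∎

**Proof of Proposition 3.** We may assume $\gamma>2$. Take the code and selector of Lemma 3 for the first claim, and those of Lemma 4 for the second. Note that $|T|\ge2$. Set $n_0=0$.

View $\mathcal P_\Phi$ as a two-stage model cut just after the key labels. Its head is elementary and does not depend on the sets $\mathcal Q_b$. Each tail is a copy of some $\mathcal Q_b$, or a fixed product distribution with marginals in $\{0,1/2,1\}$.

For $a=(a^1,\dots,a^r)\in T^r$, let $\Lambda_a(\tau,z)=\sum_l\lambda_{a^l}(\tau,z^l)$. Choose an integer $e=O(\log r)$ such that all coefficients of these forms have absolute value at most $2^e$. Let $P_a$ be the product distribution with
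$$\langle(\tau,z),\mu(P_a)\rangle=2^{-e}\Lambda_a(\tau,z).$$
Its marginals are multiples of $2^{-e-1}$. We compare the following instances, all of precision $O(\log m)$.

- In the *base instance*, every $\mathcal Q_b$ is the convex hull of all the $P_a$. Then $F_b(1,a)=0$ for all $b$ and all $a\in T^r$, so $G(1,a)=0$.
- In *instance $(a,b)$*, the generator $P_a$ is removed from $\mathcal Q_b$, in all its copies. Then $F_b(1,a)\ge2^{-e}$, so $G(1,a)>0$.

By Lemma 3 or Lemma 4, the correct output on instance $(a,b)$ differs from that on the base instance.

Answer each query with the first minimising generator, in a fixed order. Say that a run on the base instance *sees* $(a,b)$ if some query to a copy of $\mathcal Q_b$ returns $P_a$. If the run does not see $(a,b)$, then the run on instance $(a,b)$ with the same random bits receives the same answers and gives the same output.

Suppose that the algorithm makes at most $q$ queries. Each query sees at most one of the $R=(2^k|T|)^r$ pairs, so some pair is seen with probability at most $q/R$. On the corresponding instance, the algorithm errs with probability at least $2/3-q/R$. Hence
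$$q\ge R/3>2^r\gamma^{(k+j)r}/3.$$
By (4), $\gamma^m=\gamma^{(k+j)r}r^{O(1)}$. Thus $q/\gamma^m\to\infty$ as $r\to\infty$. ∎

**Proof of Proposition 5.** Suppose that one of the stated algorithms exists. Again assume $\gamma>2$, and take the code and selector of the corresponding lemma. Put $h=\lfloor\log_2|T|\rfloor$ and fix a surjection $\pi:T\to\{0,1\}^h$. Since $2^{k+h}\ge2^{k-1}|T|>\gamma^{k+j}$,
$$\theta:=\frac{k+j}{k+h}\log_2\gamma<1.$$

Let $\delta=(1-\theta)/16$, and let $\varphi$ be a formula with $n$ variables and depth at most $\delta n$. Put $r=\lceil n/(k+h)\rceil$ and add unused variables to reach $(k+h)r$. We describe an assignment by a pair $(a,b)$. The vector $b\in\{0,1\}^{kr}$ gives the first $kr$ variables. For $a\in T^r$, the vectors $\pi(a^1),\dots,\pi(a^r)$ give the others. Every assignment arises in this way.

For each $b$, turn $\varphi$ into an expression $\Psi_b(\tau,z)$ with elementary leaves:

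- A literal fixed by $b$ becomes $\tau$ if it is true and $0$ if it is false.
- A literal of block $l$ becomes the minimum of $\tau$ and all $\lambda_{a'}(\tau,z^l)$ with $a'\in T$ such that $\pi(a')$ makes the literal false.
- A gate $f\wedge g$ becomes $\min(f,g)$, and a gate $f\vee g$ becomes $\min(\tau,f+g)$.

By induction, $\Psi_b(1,a)\in\{0,1\}$ is the truth value of $\varphi$ at $(a,b)$. All these expressions have depth at most some $D=2\delta n+O(1)$.

Lemma 2 gives elementary trees $\mathcal Q_b$ that realise $F_b=2^{-D}\Psi_b$ with $n_0=2D+1$ auxiliary labels. Then $\mathcal P_\Phi$ is itself an elementary tree. By (3), $G(1,a)>0$ exactly when some $b$ makes $(a,b)$ satisfy $\varphi$.

For maximality, $\varphi$ is therefore satisfiable if and only if the outer approximation is not exact. For E-admissibility, it is satisfiable if and only if some $y(a)$ is missing from $\hat{\mathbb Y}^E$.

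By (4),
$$m\le\frac{k+j}{k+h}\,n+4\delta n+O(\log n).$$
The interval at a node is found by following one path through the expressions. Writing the tree and inspecting the output thus take time $2^mm^{O(1)}=O(\gamma^m)$. Since $\log_2\gamma\le2$, satisfiability is decided in time
$$O(\gamma^m)\le2^{(\theta+8\delta)n}n^{O(1)}=2^{(1+\theta)n/2}n^{O(1)}.$$
This contradicts Hypothesis 1 with $\eta=(1-\theta)/3$. ∎

**Proof of Proposition 6.** Put $\sigma=2y-\mathbf 1$. The lower and upper expected losses of $y$ are $(m+L(-\sigma))/2$ and $(m-L(\sigma))/2$. It thus suffices to know $L$ on $\{-1,1\}^m$. This takes $2^d2^{m-d}=2^m$ queries. On a tree, tabulating (2) over sign vectors takes $O(\sum_i2^i2^{m-i})=O(m2^m)$ operations.

For the lower bound, take $d=m-1$, a uniform head, and fair tails. All three criteria return $\mathcal Y$. If any one tail is changed so that $Y_m=1$ surely, they all return $\{y:y_m=1\}$. As in the proof of Proposition 3, at least $2^{m-1}/3$ queries are needed. ∎
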